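\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\epsilon}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Price of Inverting Differentially Private Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

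\begin{abstract}
Without privacy, a family of tests can be inverted into a confidence region with the same sample size and power. We determine the worst-case price of this step under differential privacy.

Let $\eps\le1$, and consider any model with at most $e^H$ distributions, or with a total variation cover of that size at a scale of order $1/(n\eps)$. We construct one $\eps$-differentially private region that covers the true distribution and excludes any given hypothesis that some private test on $n$ records could tell apart from it. Each of these guarantees fails with probability at most $e^{-L}$. For $\log 4\le L\le H$, the region uses
\[
O\Big(n\big(\sqrt{HL}+H\min\{1,n\eps^2\}\big)\Big)
\]
records. At high privacy and constant error the overhead is therefore $\sqrt H$, where private hypothesis selection gives $H$. For large $H$ and $200/\eps\le n\le e^{H/10}/\eps^2$, the bound is optimal in the worst case over models, even for regions that satisfy only concentrated privacy or approximate privacy with polynomially small $\delta$.

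Our main tool turns robustness to $O(\sqrt p/\eps)$ changed records into a private region for a Euclidean parameter in $\R^p$, at constant error and with a constant-factor loss of resolution. In linear regression with standard Gaussian covariates and noise and $p$ unrestricted coefficients, at constant resolution and error, a test needs $O(1/\eps)$ records and a region needs $\Theta(p+\sqrt p/\eps)$. Our regions have small false coverage probability. They need not have small diameter or be computable in polynomial time.
\end{abstract}

\section{Introduction}

Hypothesis tests and confidence regions are the two standard ways to report statistical uncertainty, and since Neyman~\cite{Ney37} they have been regarded as interchangeable. The null values that a family of tests fails to reject form a confidence region. The probability that this region excludes a false value is the power of the corresponding test.

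Differential privacy (DP)~\cite{DMNS06} puts this correspondence in doubt. A private test answers one question, which the curator knows in advance. A private region answers the question of every analyst who later brings a null value. Agencies that publish once and then close their files need the second kind of object, while optimality theory for private testing concerns the first.

Alabi and Vadhan~\cite{AV22} met this issue in their study of private linear regression. In their experiments, a test read off a private confidence interval was less powerful than a test designed for the null. Their appendix discusses Neyman's duality and suggests fixing the random bits of the private tests in order to apply it. This preserves coverage, but the resulting set displays the outcomes of all the tests together and need not be private. We ask how many more records are needed to make it private without losing power.

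One answer is to learn the distribution privately and then decide every hypothesis from the estimate. With $M$ candidate distributions, hypothesis selection~\cite{BKSW19} does this at a factor $\log M$ in sample size. We show that when privacy is the binding constraint, the right factor is $\sqrt{\log M}$.

\subsection{Our Contributions}

Throughout, $0<\eps\le1$, the error probability is $\gamma\le1/4$, and $L=\log(1/\gamma)$. Tests use $n$ records and regions use $N$ records.

\begin{enumerate}
\item \textbf{Inversion in an Arbitrary Model} (Theorem~\ref{thm:invert}). Suppose that the model is covered by $e^H$ total variation balls of radius $c_0/(n\eps)$, where $c_0$ is an absolute constant. Then a single $\eps$-DP region with
\begin{equation}\label{eq:price}
N/n=O\big(\sqrt{HL}+L+H\min\{1,n\eps^2\}\big)
\end{equation}
excludes, with probability $1-\gamma$, any given distribution that a private test on $n$ records can distinguish from the truth. The competing test may be tailored to both the null and the alternative. Theorem~\ref{thm:nuisance} allows nuisance parameters when the target lies in a Hilbert space, at a constant-factor loss of resolution.

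\item \textbf{Optimality} (Theorem~\ref{thm:lower}). Let $H$ be large, $L\le H$, and $200/\eps\le n\le e^{H/10}/\eps^2$. Then some model requires the order in~\eqref{eq:price}. This holds even if the tests are tailored only to the null, and even if the region satisfies only concentrated DP or approximate DP with polynomially small $\delta$.

\item \textbf{Regions from Robustness} (Theorem~\ref{thm:robust}). Known general reductions turn an estimator in $\R^p$ that tolerates about $p/\eps$ changed records into a private estimator~\cite{AUZ23,HKMN23}. We show that, for Euclidean error, tolerance of $O((\sqrt{pL}+L)/\eps)$ changes gives a pure DP region whose resolution is a constant times the robust error. No bound on the parameter is needed.

\item \textbf{Linear Regression} (Theorem~\ref{thm:reg}). Take standard Gaussian covariates and noise, an unrestricted $\beta\in\R^p$, and $L\le3p$. At constant resolution, a region needs $\Theta(p+\sqrt{pL}/\eps)$ records, while a test with constant error needs $O(1/\eps)$. With fewer than $p$ records, no private region has any finite resolution.
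\end{enumerate}

Accuracy is meant in Neyman's sense: each fixed false value is excluded with high probability. Replacing $L$ by $L+\log k$ handles $k$ null values at once, provided that they are chosen independently of the release. The curator does not need to know them. Our improvement over hypothesis selection occurs when $n\eps^2$ is small. For $n\eps^2\ge1$, the new result is the lower bound.

\subsection{Overview of Techniques}

Private tests are robust, so the parameter values that they accept form a set $K$ of small diameter, say $\Delta$, which changes little with the data. A random projection should be enough to tell the true $\theta$ from one fixed distant value. The difficulty is that, along a standard Gaussian vector $g\in\R^p$, the projection of $K$ can have length $\sqrt p\,\Delta$. We need $\ip{g}{\theta}$ to within $O(\Delta)$.

The \emph{midpoint} of the projection has this accuracy. By Gaussian concentration, both endpoints lie at nearly the same distance from $\ip{g}{\theta}$, so their errors cancel. We make the midpoint insensitive to one record by averaging $K$ over $r$ acceptance thresholds. The change then telescopes to $O(\sqrt p\,\Delta/r)$, so $r$ of order $\sqrt p/\eps$ suffices. Using about $L$ directions gives error $e^{-L}$, and reducing modulo a lattice removes the need for a bounded parameter.

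For a set of $e^H$ parameter values, $\sqrt p$ becomes $\sqrt H$. The argument uses only one distance scale, so it also applies to the square root of total variation distance, which is a Hilbert space metric. This is why Theorem~\ref{thm:invert} needs no geometric assumption.

The first term of the lower bound comes from mutual information on a hypercube. The second comes from noisy parities, where we replace records one at a time and use orthogonality.

\subsection{Other Related Work}

\paragraph{Private Tests and Confidence Regions}
Canonne et al.~\cite{CKMSU19} characterize private testing of two simple hypotheses. Narayanan~\cite{Nar22} and Hung~\cite{Hun26} obtain near-minimax tests of a given null for Gaussian means and for regression. Karwa and Vadhan~\cite{KV18} study the length of private intervals for a Gaussian mean. Tests that are all computed from one release can be inverted at no further privacy cost, as in~\cite{AS20,AW23}. Recent constructions of private regions use resampling~\cite{PSLM26} or asymptotics of the exponential mechanism~\cite{CCA26}. We instead compare the best single release with the best tailored tests.

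\paragraph{General Reductions}
The closest results are private hypothesis selection~\cite{BKSW19} and the reductions from robustness~\cite{AUZ23,HKMN23}; see~\cite{AAS26} for recent black-box evaluation of vector-valued functions. These return a point estimate, which is a stronger output than ours. At total variation accuracy $\alpha$, selection has the privacy term $H/(\alpha\eps)$. Lemma~\ref{lem:tv} has $\sqrt H/(\alpha\eps)$ at constant error. We use the low-sensitivity scores of these works and change what is released.

\paragraph{Sources of the Techniques}
Concentration of Gaussian maxima over growing balls also drives the structure theorem of Arora, Rao and Vazirani~\cite{ARV09}, especially in Rothvoss's exposition~\cite{Rot16}, and our $\sqrt H$ has the same origin as their $\sqrt{\log M}$. Periodic random projections appear in~\cite{Bou12}. Our parity argument adapts the hybrid argument of Cheu and Ullman~\cite{CU21} to the central model. For regression we use regression depth~\cite{RH99}, a Fisher information bound in the style of~\cite{CWZ21,CCV24}, and the log-Sobolev route to mutual information~\cite{ALPC19}.

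\section{Preliminaries and Notation}

Logarithms are natural, and $c,C$ are positive absolute constants that may change between appearances. Records and outputs lie in standard Borel spaces. Under $\pr_P$, records are i.i.d.\ with law $P$.

\subsection{Differential Privacy}

Two datasets are neighbors if they differ in one record. The sensitivity of a real statistic is its largest change between neighbors.

\begin{definition}[\cite{DMNS06,BS16}]
Let $Q,Q'$ be the output laws of a mechanism on two neighbors. The mechanism is \textbf{$(\eps,\delta)$-DP} if always $Q(A)\le e^\eps Q'(A)+\delta$ for all events $A$, and \textbf{$\eps$-DP} if $\delta=0$. It is \textbf{$\rho$-zCDP} if always the R\'enyi divergence of $Q$ from $Q'$ of each order $\lambda>1$ is at most $\rho\lambda$.
\end{definition}

We call a mechanism on $N$ records \textbf{weakly private} if it is $\eps^2$-zCDP, or $(\eps,\delta)$-DP with $\delta\le\eps^4/(100N^2)$. In the first case we put $\delta=0$. Our constructions are $\eps$-DP, and our lower bounds apply to all weakly private mechanisms.

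If $U_D(t)$ has sensitivity at most $s$ for each $t$, then sampling $t$ with density proportional to $e^{\lambda U_D(t)}$ is $2\lambda s$-DP. This is the exponential mechanism~\cite{MT07}.

\subsection{Tests and Confidence Regions}

We identify a test with its rejection probability $\phi(D)\in[0,1]$, and call it \textbf{stable} if $\phi$ has sensitivity at most $\eps$. Every weakly private test is stable. For zCDP this is Pinsker's inequality, and under $(\eps,\delta)$-DP the sensitivity is at most $\tanh(\eps/2)+\delta$. Define
\begin{equation}\label{eq:dn}
d_n(P,Q)=\sup_\phi|\E_P\phi-\E_Q\phi|\le n\eps\,\TV(P,Q),
\end{equation}
where $\phi$ ranges over stable tests on $n$ records. The inequality follows by coupling the records. If a private test of $Q$ has level $1/3$ and power $2/3$ at $P$, then $d_n(P,Q)\ge1/3$.

A private region is a set $\calC$ computed from the output $Z$ of a private mechanism. For Euclidean parameters, the event $b\in\calC$ is taken to be jointly measurable in $(b,Z)$.

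\begin{definition}
A region for a parameter $f(P)$ has \textbf{resolution $\Delta$ and error $\gamma$} if, for every $P$ in the model,
\[
\pr_P[f(P)\in\calC]\ge1-\gamma
\qquad\text{and}\qquad
\pr_P[b\in\calC]\le\gamma\ \text{ whenever }\norm{b-f(P)}\ge\Delta.
\]
\end{definition}

\subsection{Gaussian Projections}

For a nonempty bounded $K\subset\R^p$, let $h_K(v)=\sup_{a\in K}\ip av$. Its Gaussian width is $w(K)=\E h_K(g)$, where $g\sim\calN(0,I_p)$.

\begin{lemma}\label{lem:chevet}
There is an absolute constant $C_0\ge1$ with the following property. Let $G\in\R^{p\times\ell}$ have i.i.d.\ standard Gaussian entries, and let $K$ lie in the ball of radius $R$ about $0$. With probability at least $1-e^{-3\ell}$,
\[
\sup_{\norm u=1}|h_K(Gu)-w(K)|\le C_0R\sqrt\ell.
\]
\end{lemma}

\begin{proof}
The two-sided Chevet inequality~\cite[Section 11.2]{Ver18} says that the left side has expectation at most $CR\sqrt\ell$. It is an $R$-Lipschitz function of $G$ in Frobenius norm. By Gaussian concentration it exceeds its mean by $R\sqrt{6\ell}$ with probability at most $e^{-3\ell}$.
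\end{proof}

\section{Differentially Private Regions from Robust Scores}

Let $\Theta$ be a nonempty countable subset of a $p$-dimensional subspace $V$ of a real Hilbert space. For each $a\in\Theta$, let $S_a(D)\ge0$ be a statistic of sensitivity at most $1$, which we call a score.

\begin{definition}
A dataset $D$ is \textbf{$(m,\Delta)$-sharp at $\theta$} if $S_a(D)=0$ for some $a\in\Theta$, and $S_a(D)\ge m$ for all $a\in\Theta$ with $\norm{a-\theta}\ge\Delta$.
\end{definition}

For example, take $\Theta=\mathbb Q^p$, and let $S_a(D)$ be the number of records, capped at $m$, that must be changed to bring a given estimator strictly within $\Delta/2$ of $a$. If the estimator stays within $\Delta/2$ of $\theta$ under any $m$ changes, then $D$ is $(m,\Delta)$-sharp at $\theta$.

Put
\[
\Gamma=\{a-a':a,a'\in\Theta,\ \norm{a-a'}\le4\Delta\},\qquad\omega=w(\Gamma)/\Delta.
\]
The standard bounds for the width of a ball and of a finite set give
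\begin{equation}\label{eq:omega}
\omega\le4\sqrt p,\qquad\omega\le8\sqrt{\log|\Theta|}.
\end{equation}

\begin{theorem}\label{thm:robust}
There are absolute constants $C,C_1\ge1$ such that, if $m\ge C(\omega\sqrt L+L)/\eps$, there is an $\eps$-DP region with the following property. For every $\theta$ and every dataset that is $(m,\Delta)$-sharp at $\theta$,
\[
\pr[\theta\notin\calC]\le\gamma/2
\qquad\text{and}\qquad
\pr[b\in\calC]\le\gamma/2\ \text{ whenever }\norm{b-\theta}\ge C_1\Delta.
\]
The probabilities are over the mechanism alone.
\end{theorem}

We first construct a stable midpoint, and then a mechanism that releases it. Until the last step of the proof, the Hilbert space is $V=\R^p$.

\subsection{A Stable Midpoint}

Let $r=\lfloor m/4\rfloor$. For $C$ large we have $r\ge1$ and $r\ge m/8$. Define
\[
K_j(D)=\{a\in\Theta:S_a(D)\le j\},\qquad
\zeta(D)=\inf_{a\in\Theta}\max\Big\{S_a(D),\ \sup_{a'\in\Theta:\ \norm{a'-a}\ge2\Delta}\big(m-S_{a'}(D)\big)\Big\},
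\]
with $\sup\emptyset=-\infty$. The statistic $\zeta$ is nonnegative and has sensitivity at most $1$.

Suppose that $\zeta(D)<r$. Then some $a$ has $S_a(D)<r$, while every $a'$ at distance at least $2\Delta$ from it has $S_{a'}(D)>3r$. Hence $K_r(D)$ is nonempty and $K_{3r}(D)$ has diameter at most $4\Delta$. For such $D$, define a Minkowski average and its midpoint function by
\[
K(D)=\frac1r\sum_{j=r+1}^{2r}K_j(D),\qquad
\mu_D(v)=\frac{h_{K(D)}(v)-h_{K(D)}(-v)}2.
\]

\begin{lemma}\label{lem:stable}
If $D,D'$ are neighbors with $\zeta(D),\zeta(D')<r$, then $|\mu_D(v)-\mu_{D'}(v)|\le h_\Gamma(v)/r$ for every $v$.
\end{lemma}

\begin{proof}
We have $K_j(D)\subset K_{j+1}(D')$, and support functions add under Minkowski sums. Therefore
\[
h_{K(D)}-h_{K(D')}\le\frac1r\sum_{j=r+1}^{2r}\big(h_{K_{j+1}(D')}-h_{K_j(D')}\big)
=\frac{h_{K_{2r+1}(D')}-h_{K_{r+1}(D')}}r\le\frac{h_\Gamma}r.
\]
The last step holds because differences of points of $K_{3r}(D')$ lie in $\Gamma$. Exchange $D$ and $D'$, evaluate at $\pm v$, and use $\Gamma=-\Gamma$.
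\end{proof}

Let $\ell=\lceil L\rceil$ and $\eta=C_0\Delta\sqrt\ell$, and let $G$ be as in Lemma~\ref{lem:chevet}.

\begin{lemma}\label{lem:mid}
If $D$ is $(m,\Delta)$-sharp at $\theta$, then $\zeta(D)=0$. Moreover, with probability at least $1-e^{-3\ell}$,
\begin{equation}\label{eq:mid}
\sup_{\norm u=1}\big|\mu_D(Gu)-\ip u{G^T\theta}\big|\le\eta.
\end{equation}
\end{lemma}

\begin{proof}
A point $a$ with score $0$ is within $\Delta$ of $\theta$. Every point at distance at least $2\Delta$ from $a$ then has score at least $m$, so $\zeta(D)=0$. Since $2r<m$, the set $K'=K(D)-\theta$ lies in the ball of radius $\Delta$. It does not depend on $G$, and
\[
\mu_D(Gu)-\ip u{G^T\theta}=\tfrac12\big(h_{K'}(Gu)-w(K')\big)-\tfrac12\big(h_{K'}(-Gu)-w(K')\big).
\]
Apply Lemma~\ref{lem:chevet} to $K'$.
\end{proof}

\subsection{The Mechanism}

Let $W=1000C_0\Delta$, and let $\T=\R^\ell/W\mathbb Z^\ell$ with its quotient distance $\norm\cdot_\T$. For $t\in\T$ and $\zeta(D)<r$, put
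\[
F_D(t)=\inf_{t'\in t+W\mathbb Z^\ell}\ \max_{\norm u=1}\big(\mu_D(Gu)-\ip u{t'}\big).
\]
The function being maximized is odd in $u$, so $F_D\ge0$. Call $G$ \emph{admissible} if $h_\Gamma(Gu)\le\omega\Delta+4\eta$ for all unit vectors $u$. This does not involve the data. By Lemma~\ref{lem:chevet}, it holds with probability at least $1-e^{-3\ell}$.

\begin{algorithm}[h]
\KwData{$D$}
\KwIn{scores $(S_a)_{a\in\Theta}$; $m,\Delta,\gamma$}
Draw $G\in\R^{p\times\ell}$ with i.i.d.\ $\calN(0,1)$ entries\;
\eIf{$G$ is admissible and $\zeta(D)<r$}{
$U_D(t)=\max\{0,\ 3\eta(1-\zeta(D)/r)-F_D(t)\}$\;
}{
$U_D(t)=0$\;
}
Draw $t\in\T$ with density proportional to $\exp(7\ell\,U_D(t)/\eta)$\;
\Return $(G,t)$ and $\calC=\{b:\norm{t-G^Tb}_\T\le4\eta\}$\;
\caption{Private region from projected midpoints.}
\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:priv}
Under the assumption on $m$ in Theorem~\ref{thm:robust}, Algorithm~\ref{alg:main} is $\eps$-DP.
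\end{lemma}

\begin{proof}
It suffices to fix an admissible $G$. Let $D,D'$ be neighbors. If both have $\zeta<r$, Lemma~\ref{lem:stable} gives $|F_D-F_{D'}|\le(\omega\Delta+4\eta)/r$, so $|U_D-U_{D'}|\le(\omega\Delta+7\eta)/r$. If $\zeta(D)<r\le\zeta(D')$, then $\zeta(D)\ge r-1$, so $0\le U_D\le3\eta/r$ and $U_{D'}=0$. If both have $\zeta\ge r$, both functions vanish. The privacy loss is thus at most
\[
\frac{14\ell}\eta\cdot\frac{\omega\Delta+7\eta}r\le\frac{14(\omega\sqrt\ell+7\ell)}r\le\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Privacy is Lemma~\ref{lem:priv}. Let $D$ be sharp at $\theta$, and suppose that $G$ is admissible and satisfies~\eqref{eq:mid}. Then, for every $t$,
\[
\big|F_D(t)-\norm{t-G^T\theta}_\T\big|\le\eta.
\]
So $U_D=0$ at distance more than $4\eta$ from $G^T\theta$. On the cube of side $\eta/\sqrt\ell=W/1000$ centered at $G^T\theta$, the distance is at most $\eta/2$ and $U_D\ge3\eta/2$. The conditional probability that $\theta\notin\calC$ is therefore at most $1000^\ell e^{-10.5\ell}\le e^{-3\ell}$. In total, $\pr[\theta\notin\calC]\le3e^{-3\ell}$.

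Now let $\norm{b-\theta}\ge W$. If $\theta$ and $b$ both lie in $\calC$, then $\norm{G^T(b-\theta)}_\T\le8\eta$. The coordinates of $G^T(b-\theta)$ are independent Gaussians with standard deviation at least $W$. Modulo $W$, each has density at most $1/W+1/(W\sqrt{2\pi})\le1.4/W$. A ball of radius $8\eta$ has volume at most $(8\eta\sqrt{2\pi e/\ell})^\ell$. Hence
\[
\pr[b\in\calC]\le3e^{-3\ell}+\Big(\frac{1.4\cdot8\sqrt{2\pi e}}{1000}\Big)^\ell\le4e^{-3\ell}\le\gamma/2.
\]

For a general Hilbert space, let $\Pi$ be the orthogonal projection onto $V$. Sharpness at $\theta$ implies sharpness at $\Pi\theta$, and also $\norm{\theta-\Pi\theta}\le\Delta$. Run the algorithm in $V$ and return $\{b:\Pi b\in\calC,\ \norm{b-\Pi b}\le\Delta\}$. If $\norm{b-\Pi b}\le\Delta$ and $\norm{b-\theta}\ge W+2\Delta$, then $\norm{\Pi b-\Pi\theta}\ge W$. The theorem follows with $C_1=1000C_0+2$.
\end{proof}

\section{Inverting Differentially Private Tests}

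\subsection{Simple Null Hypotheses}

Here the parameter is the distribution itself.

\begin{theorem}\label{thm:invert}
There are absolute constants $c_0,C>0$ such that the following holds. Let $H\ge1$, and suppose that every $P\in\calP$ is within total variation distance $c_0/(n\eps)$ of one of at most $e^H$ fixed distributions. If
\[
N\ge Cn\big(\sqrt{HL}+L+H\min\{1,n\eps^2\}\big),
\]
then there is an $\eps$-DP region on $N$ records such that, for every $P\in\calP$,
\[
\pr_P[P\in\calC]\ge1-\gamma
\qquad\text{and}\qquad
\pr_P[Q\in\calC]\le\gamma\ \text{ whenever }d_n(P,Q)\ge1/3.
\]
\end{theorem}

The main step is a region in total variation distance.

\begin{lemma}\label{lem:tv}
Let $(P_a)$ be at most $e^H$ distinct distributions, let $\alpha>0$, and let
\[
N\ge C\Big(\frac{H+L}{\alpha^2}+\frac{\sqrt{HL}+L}{\alpha\eps}\Big).
\]
There is an $\eps$-DP region with the following property. If $\min_a\TV(P,P_a)\le\alpha$, then $\pr_P[P\in\calC]\ge1-\gamma$, and $\pr_P[Q\in\calC]\le\gamma$ whenever $\TV(P,Q)\ge6C_1^2\alpha$.
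\end{lemma}

\begin{proof}
There is a map $\Phi$ from distributions to a Hilbert space with $\norm{\Phi(P)-\Phi(Q)}^2=\TV(P,Q)$. For finitely many distributions, take densities with respect to a common measure and map a density $q$ to $2^{-1/2}\mathbf 1\{(x,s):0\le s\le q(x)\}$. Embeddability of all finite subsets implies embeddability of the whole space~\cite{Sch38}.

For each pair $a,a'$, choose a set $A$ with $P_a(A)-P_{a'}(A)=\TV(P_a,P_{a'})$. Let $\hat P$ be the empirical distribution. With the maximum taken over the chosen sets, put
\[
T_a=\max_A|\hat P(A)-P_a(A)|,\qquad S_a=N\max\{0,T_a-2\alpha\}.
\]
These scores have sensitivity at most $1$. We attach $S_a$ to the point $\Phi(P_a)$.

By Hoeffding's inequality, with probability at least $1-\gamma/2$ we have $|\hat P(A)-P(A)|\le\alpha$ for all the chosen sets. Assume this, and let $\TV(P,P_{a_0})\le\alpha$. Then $T_{a_0}\le2\alpha$, so $S_{a_0}=0$. If $\TV(P_a,P)\ge6\alpha$, then $T_a\ge\TV(P_a,P_{a_0})-T_{a_0}\ge3\alpha$. The dataset is therefore $(N\alpha,\sqrt{6\alpha})$-sharp at $\Phi(P)$. Apply Theorem~\ref{thm:robust} with $\omega\le8\sqrt H$, and take the preimage of its region under $\Phi$.
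\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:invert}]
Let $c_0=1/(18C_1^2)\le0.01$, and let $(P_a)$ be the cover. If $n\eps^2\le1$, apply Lemma~\ref{lem:tv} with $\alpha=c_0/(n\eps)$. Its sample size requirement holds. By~\eqref{eq:dn}, $d_n(P,Q)\ge1/3$ implies $\TV(P,Q)\ge1/(3n\eps)=6C_1^2\alpha$.

If $n\eps^2>1$, we use hypothesis selection as in~\cite{BKSW19}. For each pair $a,a'$, choose a stable test that attains $d_n(P_a,P_{a'})$ to within $0.01$. Split the data into $B=\lfloor N/n\rfloor$ blocks of size $n$, and let $\bar\phi$ be the average of $\phi$ over the blocks. The statistic $T_a=\max_\phi|\bar\phi-\E_{P_a}\phi|$, taken over the chosen tests, has sensitivity at most $\eps/B$. Drawing $\hat a$ with probability proportional to $e^{-BT_a/2}$ is thus $\eps$-DP.

Here $B$ is at least a large constant times $H+L$. So with probability at least $1-\gamma$, every $\bar\phi$ is within $0.01$ of its mean and $T_{\hat a}\le\min_aT_a+0.01$. Choose $a_0$ with $d_n(P,P_{a_0})\le0.01$. Then $T_{a_0}\le0.02$ and $T_{\hat a}\le0.03$, so $d_n(P_{\hat a},P_{a_0})\le0.06$. The region $\{Q:d_n(Q,P_{\hat a})\le0.07\}$ contains $P$, and it contains no $Q$ with $d_n(P,Q)\ge1/3$.
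\end{proof}

\subsection{Nuisance Parameters}

A model with nuisance parameters may have no small cover. In that case we can invert a given family of tests on a grid of values of the target.

\begin{theorem}\label{thm:nuisance}
Let $f$ map an arbitrary model $\calP$ into a Hilbert space. Let $\Theta$ be a set of at most $e^H$ points in a $p$-dimensional subspace, where $H\ge1$. Suppose that stable tests $(\phi_a)_{a\in\Theta}$ on $n$ records satisfy, for every $P\in\calP$:
\begin{enumerate}
\item $\E_P\phi_a\le1/3$ for some $a\in\Theta$;
\item $\E_P\phi_a\ge2/3$ whenever $\norm{a-f(P)}\ge\Delta$.
\end{enumerate}
Then there is an $\eps$-DP region for $f(P)$ with resolution $C_1\Delta$ and error $\gamma$, provided that
\[
N\ge Cn\big(\sqrt{\min\{p,H\}L}+L+H\min\{1,n\eps^2\}\big).
\]
\end{theorem}

\begin{proof}
Average each test over $B=\lfloor N/n\rfloor$ blocks, and put $S_a=(B/\eps)\max\{0,\bar\phi_a-5/12\}$. This has sensitivity at most $1$. A deviation of $\bar\phi_a$ from its mean by $1/12$ in a given direction has probability at most $e^{-B/72}$, by Hoeffding's inequality over blocks. It also has probability at most $e^{-B/(72n\eps^2)}$, by McDiarmid's inequality over records. Hence the dataset is $(B/(6\eps),\Delta)$-sharp at $f(P)$ except with probability
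\[
\exp\Big(H-\frac B{72\min\{1,n\eps^2\}}\Big)\le\gamma/2.
\]
Apply Theorem~\ref{thm:robust} and~\eqref{eq:omega}.
\end{proof}

\section{Optimality of the Sample Size}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,H_0>0$ such that the following holds. Let $H\ge H_0$, $L\le H$, and $200/\eps\le n\le e^{H/10}/\eps^2$. There is a model $\calP$ of at most $e^H$ distributions, with an $\eps$-DP level-$1/3$ test $\phi_Q$ on $n$ records for each $Q\in\calP$, that has this property. If a weakly private region on $N$ records satisfies, for all $P,Q\in\calP$,
\[
\pr_P[P\in\calC]\ge1-\gamma
\qquad\text{and}\qquad
\pr_P[Q\in\calC]\le\gamma\ \text{ whenever }\E_P\phi_Q\ge2/3,
\]
then $N\ge cn\big(\sqrt{HL}+H\min\{1,n\eps^2\}\big)$.
\end{theorem}

We prove two helper lemmas and then give one model for each term.

\subsection{Helper Lemmas}

\begin{lemma}\label{lem:fano}
Let $\theta,\theta'$ be independent draws from a prior, and let $Z$ be computed from data with parameter $\theta$. If $\pr[\theta\in\calC]\ge3/4$ and $\pr[\theta'\in\calC]\le1.03\gamma$, then $I(\theta;Z)\ge L/5$.
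\end{lemma}

\begin{proof}
The mutual information is the Kullback--Leibler divergence of the law of $(\theta,Z)$ from that of $(\theta',Z)$. By data processing it is at least $\frac34\log\frac1{1.03\gamma}-\log2$. This is at least $L/5$ because $L\ge\log4$.
\end{proof}

\begin{lemma}\label{lem:one}
Fix all but one record of the input to a weakly private mechanism. Let $Q_u$ be the output law when the remaining record is $u$, and let $\nu$ be any mixture of these laws. Then $Q_u=q_u\nu+R_u$, where $R_u$ is a signed measure and
\[
\int(q_u-1)^2\,d\nu\le7\eps^2,\qquad\norm{R_u}_1\le2\delta,\qquad|R_u|\le Q_u+\nu.
\]
\end{lemma}

\begin{proof}
Under zCDP, take $R_u=0$. The R\'enyi bound of order $2$ and convexity give $\chi^2(Q_u\,\|\,\nu)\le e^{2\eps^2}-1\le7\eps^2$.

Under $(\eps,\delta)$-DP, the privacy inequalities hold in both directions between $Q_u$ and $\nu$. Let $q_u$ be the density of the absolutely continuous part of $Q_u$, clipped to $[e^{-\eps},e^\eps]$. Then $(q_u-1)^2\le3\eps^2$. The positive and negative parts of $R_u$ have mass at most $\delta$ each, and are bounded by $Q_u$ and $\nu$ respectively.
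\end{proof}

In the next two subsections, the assumptions of Theorem~\ref{thm:lower} hold, and a region is called \emph{valid} if it is weakly private and meets the two requirements there. Both models are indexed by $\theta\in\{0,1\}^d$, where $d=\lfloor H/\log2\rfloor\ge H$.

\subsection{The Square-Root Term}

Let $\kappa=200/(n\eps)\le1$. Under $P_\theta$, a record is $(j,\theta_j)$ for a uniform $j\in[d]$ with probability $\kappa$, and is blank otherwise. To test $\theta'$, count the records that contradict it, add $\Lap(1/\eps)$ noise, and reject if the result exceeds $25/\eps$. The count is zero under the null. If $\theta$ and $\theta'$ differ in at least $d/4$ places, it is binomial with mean at least $50/\eps$. By Chebyshev's inequality, the test has level $1/3$ and has power at least $2/3$ at such $\theta$.

\begin{lemma}\label{lem:cube}
In this model, a valid region has $N\ge cn\min\{\sqrt{HL},L/\eps\}$.
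\end{lemma}

\begin{proof}
Let $\theta,\theta'$ be independent and uniform. They differ in fewer than $d/4$ places with probability at most $e^{-d/8}$. For large $H_0$, Lemma~\ref{lem:fano} applies with $\min\{L,d/16\}$ in place of $L$. It gives $I(\theta;Z)\ge L/80$.

Let $J$ list the blanks and the indices of the records, and let $N_j$ count the records with index $j$. Since $J,\theta_1,\dots,\theta_d$ are independent,
\[
I(\theta;Z)\le\sum_{j=1}^dI(\theta_j;Z\mid\theta_{-j},J).
\]
For fixed $\theta_{-j}$ and $J$, the two possible datasets differ in $N_j$ records. We claim that the information about $\theta_j$ is at most $\eps^2N_j^2+3\delta N_j$. Under zCDP this is group privacy~\cite{BS16}. Under approximate DP it is trivial if $\eps N_j>1$. Otherwise the two output laws are $(\eps N_j,3\delta N_j)$-indistinguishable. By~\cite{KOV15}, they are a post-processing of the channel that reveals the bit with probability $3\delta N_j$ and otherwise applies randomized response with parameter $\eps N_j$. This proves the claim.

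Now $\E\sum_jN_j=\kappa N$ and $\E\sum_jN_j^2\le\kappa^2N^2/d+\kappa N$. Since $3\delta\le\eps^2$,
\[
\frac L{80}\le\frac{\eps^2\kappa^2N^2}d+2\eps^2\kappa N=\frac{200^2}d\Big(\frac Nn\Big)^2+400\eps\,\frac Nn.
\]
One of the last two terms is at least $L/160$.
\end{proof}

\subsection{The Linear Term}

Now let $\kappa^2=108/(n\min\{1,n\eps^2\})\le1$. A record is $u=(a,y)\in\{0,1\}^d\times\{\pm1\}$. Let $P_*$ be the uniform law, let $\psi_\theta(u)=y(-1)^{\ip a\theta}$, and let $P_\theta$ have density $1+\kappa\psi_\theta$ with respect to $P_*$. The functions $\psi_\theta$ are orthonormal and have mean zero under $P_*$.

Reject $\theta'$ if $\sum_i\psi_{\theta'}(u_i)+\Lap(2/\eps)<\kappa n/2$. This statistic has mean $\kappa n$ under $\theta'$ and mean $0$ under every other $\theta$. Both error probabilities are at most $4(n+8/\eps^2)/(\kappa n)^2\le1/3$.

\begin{lemma}\label{lem:parity}
In this model, a valid region has $N\ge cnH\min\{1,n\eps^2\}$.
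\end{lemma}

\begin{proof}
Suppose that $N\kappa^2\le d/4$. We move from $P_*^N$ to $P_\theta^N$ by changing the law of one record at a time. At step $i$, let $D$ denote the other records. Their density with respect to $P_*^{N-1}$ is $w_\theta(D)=\prod_{j<i}(1+\kappa\psi_\theta(u_j))$, and $\E_*w_\theta^2\le e^{N\kappa^2}$.

For each $D$, apply Lemma~\ref{lem:one} with $\nu=\E_{u\sim P_*}Q_u$, and put
\[
g_\theta(D)=\big\|\E_{u\sim P_*}[\psi_\theta(u)(q_u-1)]\big\|_{L^2(\nu)}.
\]
Bessel's inequality gives $\sum_\theta g_\theta(D)^2\le7\eps^2$. Given $D$, step $i$ changes the output law by $\kappa\E_{u\sim P_*}[\psi_\theta(u)Q_u]$, which has $L^1$ norm at most $2\delta+\kappa g_\theta(D)$. By Cauchy--Schwarz, the change averaged over $D$ and over a uniform $\theta$ is at most
\[
2\delta+\kappa\,2^{-d}\sum_\theta\E_*[w_\theta g_\theta]\le2\delta+\sqrt7\,\kappa\eps\,e^{N\kappa^2/2}\,2^{-d/2}.
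\]
We have $\eps/\kappa\le\sqrt{n\eps^2}\le e^{d/20}$, so $N\kappa\eps\le(d/4)e^{d/20}$. Summing over $i$, the average $L^1$ distance between the output laws under $P_\theta^N$ and $P_*^N$ is at most $0.02+de^{-d/6}\le0.04$.

Let $\theta'$ be an independent uniform index. With data from $P_*^N$, the events $P_\theta\in\calC$ and $P_{\theta'}\in\calC$ have equal probability. With data from $P_\theta^N$, their probabilities therefore differ by at most $0.04$. But validity makes them at least $3/4$ and at most $1/4+2^{-d}$. This contradiction shows that $N>d/(4\kappa^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $H\min\{1,n\eps^2\}\ge\sqrt{HL}$, use Lemma~\ref{lem:parity}. Otherwise, since $\min\{1,n\eps^2\}\ge\eps$, we have $H\eps<\sqrt{HL}$. This gives $L/\eps>\sqrt{HL}$, and we use Lemma~\ref{lem:cube}.
\end{proof}

\section{Confidence Regions for Linear Regression}

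We return to linear regression. Records are pairs $(x,y)$ with
\[
y=\ip x\beta+e,\qquad x\sim\calN(0,I_p),\qquad e\sim\calN(0,1),
\]
where $x$ and $e$ are independent and $\beta\in\R^p$ is unrestricted. Privacy covers both $x$ and $y$.

\begin{theorem}\label{thm:reg}
In this model, let $L\le3p$.
\begin{enumerate}
\item Each null $\beta=b$ has an $\eps$-DP test on $\lceil200/\eps\rceil$ records with level $1/3$ and with power at least $2/3$ whenever $\norm{\beta-b}\ge2$.
\item For $0<\Delta\le1$, there is an $\eps$-DP region with resolution $\Delta$ and error $\gamma$ whenever $N\ge C\big(p/\Delta^2+\sqrt{pL}/(\eps\Delta)\big)$.
\item For every $\Delta>0$, a weakly private region with resolution $\Delta$ and error $\gamma$ has $N\ge p$ and $N\ge c\sqrt{pL}/(\eps\Delta)$.
\end{enumerate}
\end{theorem}

Parts 2 and 3 match up to constants when $\Delta$ is constant, and also when $\eps\le\Delta\sqrt{L/p}$. We first prove two lemmas for part 3.

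\begin{lemma}\label{lem:flat}
If $N<p$, no weakly private region has finite resolution and error $1/4$.
\end{lemma}

\begin{proof}
Suppose that one has resolution $\Delta$, and fix $v$ with $\norm v=\Delta$. The event $\beta+v\in\calC$ shows that, for every $\beta$, the output laws under $\beta$ and $\beta+v$ have total variation distance at least $1/2$. Draw $\beta\sim\calN(0,\tau^2I_p)$, and switch the records from $\beta$ to $\beta+v$ one at a time. Since $2N\delta<1/2$, it suffices to show that each step contributes at most $2\delta+o(1)$ on average as $\tau\to\infty$.

Let $D$ be the other $N-1$ records at a given step. Apply Lemma~\ref{lem:one} with $\nu=Q_{(0,0)}$, and define the following elements of $L^2(\nu)$:
\[
\bar q(x,s)=\E_e\,q_{(x,s+e)}-1,\qquad\Psi(x,s)=\bar q(x,s+\ip xv)-\bar q(x,s).
\]
Their norms are at most $\sqrt7$ and $2\sqrt7$. Given $\beta$ and $D$, the step contributes at most $2\delta+\frac12\norm{\E_x\Psi(x,\ip x\beta)}$. With $x'$ an independent copy of $x$,
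\begin{equation}\label{eq:second}
\E\big\|\E_x\Psi(x,\ip x\beta)\big\|^2=\E\big\langle\Psi(x,\ip x\beta),\Psi(x',\ip{x'}\beta)\big\rangle.
\end{equation}

Let $V'$ be the span of $x'$ and the covariates in $D$. It has dimension at most $N<p$, so the distance $\xi$ from $x$ to $V'$ is positive almost surely. Condition on all covariates, on the errors in $D$, and on the projection of $\beta$ onto $V'$. This fixes $D$ and the second factor in~\eqref{eq:second}, while $\ip x\beta$ remains Gaussian with variance $\tau^2\xi^2$. Shifting this Gaussian by $\ip xv$ changes its law by at most $\min\{2,|\ip xv|/(\tau\xi)\}$ in $L^1$. Hence~\eqref{eq:second} is at most
\[
14\,\E\min\{2,|\ip xv|/(\tau\xi)\},
\]
which tends to zero by dominated convergence.
\end{proof}

\begin{lemma}\label{lem:fisher}
If $N\ge p$, the output $Z$ is weakly private, and $\beta\sim\calN(0,\tau^2I_p)$, then $I(\beta;Z)\le5\tau^2N^2\eps^2$.
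\end{lemma}

\begin{proof}
Mutual information is a supremum over finite-valued functions of $Z$, so we may assume that $Z$ takes finitely many values. Put $f_z(\beta)=\pr_\beta[Z=z]$ and $s_i=x_ie_i$. Differentiating the Gaussian likelihood and applying Cauchy--Schwarz gives
\[
J(\beta):=\sum_z\frac{\norm{\nabla f_z(\beta)}^2}{f_z(\beta)}
=\E_\beta\Big\|\sum_i\E_\beta[s_i\mid Z]\Big\|^2\le N\sum_i\E_\beta\big\|\E_\beta[s_i\mid Z]\big\|^2.
\]
By Jensen's inequality, each summand can only grow if we also condition on the other records. Fix them, write $s=s(u)$ for $s_i$, and apply Lemma~\ref{lem:one} with $\nu$ equal to the conditional law of $Z$. Let $v(z)=\E[s\mid Z=z]$ and $A=\int\norm v^2d\nu$. Since $\E s=0$,
\[
A=\E_u\int\ip sv\,dQ_u=\E_u\int\ip sv(q_u-1)\,d\nu+\E_u\int\ip sv\,dR_u.
\]
Because $\E ss^T=I_p$, the first term is at most $\sqrt{7\eps^2A}$. Also $\int\norm v^4d\nu\le\E\norm s^4\le9p^2$. By Cauchy--Schwarz and $|R_u|\le Q_u+\nu$, the second term is at most $\sqrt{2\delta\cdot18p^2}\le0.6\eps^2$. Thus $A\le7\eps^2+1.2\eps^2$, and $J(\beta)\le9N^2\eps^2$.

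The Gaussian log-Sobolev inequality states that $\E[f\log(f/\E f)]\le\frac{\tau^2}2\E[\norm{\nabla f}^2/f]$ for smooth positive $f$. Summing it over the $f_z$ that are not identically zero gives $I(\beta;Z)\le\frac{\tau^2}2\E J(\beta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
(1): The statistic $\sum_{i\le n}\cos(y_i-\ip{x_i}b)+\Lap(2/\eps)$ is $\eps$-DP. Its mean is $n\exp(-(1+\norm{\beta-b}^2)/2)$ and its variance is at most $n+8/\eps^2$. Reject when it is below $n/3$, and apply Chebyshev's inequality.

(2): Let $\Delta'=\Delta/C_1$ and $\Theta=\mathbb Q^p$. With $\sgn0=1$, define
\[
T_a=\sup_{u\in\mathbb Q^p\setminus\{0\}}\ \sum_{i=1}^N\sgn\ip u{x_i}\,\sgn(y_i-\ip{x_i}a),\qquad
S_a=\tfrac12\max\{0,T_a-N\Delta'/5\}.
\]
These scores have sensitivity at most $1$. For centered Gaussians with correlation $\varrho$, the product of the signs has mean $\frac2\pi\arcsin\varrho$. So the supremum over $u$ of the mean of a summand is $\frac2\pi\arctan\norm{\beta-a}$. As $(u,a)$ varies, the summands form a class of VC dimension $O(p)$. By the VC inequality~\cite[Section 8.3]{Ver18} and McDiarmid's inequality, with probability at least $1-\gamma/2$,
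\[
\sup_a\Big|T_a-\tfrac{2N}\pi\arctan\norm{\beta-a}\Big|\le C\sqrt{N(p+L)}\le N\Delta'/10.
\]
On this event, $S_a=0$ if $\norm{\beta-a}\le\Delta'/10$. Since $\frac2\pi\arctan\Delta'\ge\Delta'/2$, we also have $S_a\ge N\Delta'/10$ if $\norm{\beta-a}\ge\Delta'$. The dataset is thus $(N\Delta'/10,\Delta')$-sharp at $\beta$. Apply Theorem~\ref{thm:robust} with $\omega\le4\sqrt p$.

(3): Lemma~\ref{lem:flat} gives $N\ge p$. Draw $\beta,b$ independently from $\calN(0,\tau^2I_p)$ with $\tau^2=e^{17}\Delta^2/p$. The Chernoff bound $\pr[\chi^2_p\le tp]\le(et)^{p/2}$ gives $\pr[\norm{\beta-b}<\Delta]\le e^{-8p}\le\gamma/100$. Lemmas~\ref{lem:fano} and~\ref{lem:fisher} now give $L/5\le5e^{17}\Delta^2N^2\eps^2/p$.
\end{proof}

\section{Conclusion}

In the range of Theorem~\ref{thm:lower}, inverting private tests costs a worst-case factor of order $\sqrt{HL}+H\min\{1,n\eps^2\}$ in sample size. The factor is the same under pure DP, zCDP, and approximate DP with small $\delta$. At high privacy, a single release can thus serve all analysts with far fewer records than hypothesis selection uses.

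Our mechanism optimizes over sets of plausible parameters, and its constants are large, so an efficient and practical version remains to be found. With nuisance parameters, we have treated only targets in a Hilbert space. We do not know the price for losses such as the operator norm.

\end{document}
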